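\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spark}{\operatorname{spark}}

\begin{document}

\title{Soft Refinement Pursuit: Joint Sparse Recovery\\
from Few Random Snapshots without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

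\begin{abstract}
MUSIC recovers a jointly $K$-sparse signal over any dictionary of sufficient
spark, but it needs $K$ snapshots. We show that far fewer snapshots suffice,
still without incoherence or restricted isometry, when the gains are
independent and sub-Gaussian. For every dictionary of $n$ atoms and every
support, our algorithm, Soft Refinement Pursuit (SRP), finds with high
probability a subspace of dimension less than $(1+\eps)K$ that nearly contains
all active atoms. It recovers the support if the active atoms, together with
any $\lceil\eps K\rceil$ others, have smallest singular value at least $s$.
For fixed $\eps$, this takes $O(\log^3 n)$ snapshots and polynomially many
arithmetic operations, provided that $1/s$ and the dynamic range are
polynomial in $n$, and that the known noise variance is at most of the order
of $s^2$ times the weakest power. For noiseless data and integer dictionaries
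with polynomially bounded entries, the singular value condition can be
replaced by $\spark(\bA)>\lceil(1+\eps)K\rceil$. Under the hypotheses of the
noisy guarantee, every method needs $\Omega(1/(\eps\log^2K))$ snapshots in the
worst case. As an application, a calibrated MIMO radar of arbitrary geometry,
whose element responses carry small random perturbations, locates $K$ targets
with $\lceil(1+\eps)K\rceil$ virtual elements and polylogarithmically many
noiseless pulses.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{sensor} array draws on three resources when it localizes
targets: elements, snapshots and computation. Sparse recovery offers a
framework for studying how one can be exchanged for another. The candidate
locations are the $n$ atoms of an $m\times n$ dictionary $\bA$, and $l$
snapshots form a matrix $\bY=\bA\bX+\mathbf{E}$ in which $\bX$ has only $K$
non-zero rows. In multiple input multiple output (MIMO) radar, $m$ is the
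product of the numbers of transmitters and receivers, and $l$ is the number of
pulses \cite{Spatial}.

Two extremes are well understood in the absence of noise. With unlimited
computation, one generic snapshot determines the support as soon as any $K+1$
atoms are linearly independent, but the search is NP-hard in general
\cite{Natarajan}. With $l\geq K$ generic snapshots, the same condition suffices
for MUSIC \cite{Schmidt,FengBresler} and for the rank-aware pursuit RA-ORMP
\cite{DaviesEldar}, which run in polynomial time. Sparse Bayesian learning
(SBL) has a related guarantee when the rows of $\bX$ are orthogonal
\cite{WipfRao}, which again requires $l\geq K$.

For $l\ll K$, the known guarantees ask much more of the dictionary. The subspace
methods of \cite{LeeBresler,KimLeeYe} must first find $K-l$ active atoms by other
means. The analyses in \cite{LeeBresler,SSMP} use forms of the restricted
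isometry property (RIP). Random gains make the failure probability of greedy and
convex methods decay exponentially in $l$, but under incoherence conditions such
as $\|\bA_S^\dagger\ba_g\|_2<1$ for all atoms $\ba_g$ outside the support $S$
\cite{Gribonval,EldarRauhut}. About $\log n$ snapshots and $O(K)$ measurements
suffice when the dictionary itself is Gaussian \cite{Blanchard,KimChung}. For
general dictionaries and one snapshot, the method of \cite{Axiotis} enlarges the
support by a factor proportional to the restricted condition number, and that of
\cite{RandomSupports} assumes a random support. Such restrictions matter in radar,
where the dictionary is imposed by the array and neighboring atoms may be almost
parallel.

Rossi, Haimovich and Eldar \cite{MBMP} set out to match exhaustive search on
such dictionaries at a lower cost. Their Multi-Branch Matching Pursuit (MBMP)
adds a tree search to RA-ORMP, and their simulations with $l=K$ show that
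snapshots save many antenna elements. Their MB-coherence condition, however,
requires the Gram matrix of any $K$ atoms to be diagonally dominant, whatever
the number of branches. This leaves open whether a few snapshots can take the
place of both incoherence and exponential search.

We show that they can when the gains are independent and sub-Gaussian, as they
are in the radar model of \cite{MBMP}, and a margin of $\eps K$ atoms is allowed.
For fixed $\eps$ and a dynamic range polynomial in $n$, our results are the
following. (\textit{i}) For every dictionary, the signal subspace can be enclosed,
to inverse polynomial accuracy, in a subspace of dimension less than $(1+\eps)K$
from $O(\log^3n)$ snapshots, if the noise is no larger than the required accuracy.
(\textit{ii}) The support is then recovered, provided that it has an inverse
polynomial smallest singular value together with any $\lceil\eps K\rceil$ other
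atoms, and the noise is correspondingly small. (\textit{iii}) For noiseless data
and integer dictionaries with polynomially bounded entries, the spark alone
suffices. (\textit{iv}) The margin in (\textit{ii}) cannot be removed by any
algorithm. We know of no earlier polynomial-time guarantee for arbitrary supports
under such weak conditions on the dictionary with $l\leq K/2$.

Several ingredients of the algorithm are borrowed. Its score is the statistic
that drives the updates of SBL \cite{WipfRao,TippingFaul}, and it is a soft form
of the dictionary refinement in \cite{DaviesEldar,MBMP}. The lower bound on the
score of an active atom is the distortionless response property of adaptive
beamformers, which is also used in \cite{IAA}. The device of advancing along a
precomputed path and then filtering the candidates comes from parallel algorithms
for set cover and submodular maximization \cite{BRS,Balkanski,Chekuri}. Those
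algorithms rely on scores that can only decrease. Ours can increase, and the
analysis rests instead on a decreasing lower bound that holds for the active
atoms.

Section \ref{sec:problem} states the model, and Section \ref{sec:srp} describes
the algorithm. The guarantees and the converse appear in Section
\ref{sec:guarantees}. Section \ref{sec:mimo} treats MIMO radar, and Section
\ref{sec:conclusions} concludes. The longer proofs are collected in the Appendix.

Matrices and vectors are set in boldface. We write $(\cdot)^H$ for the conjugate
transpose, $(\cdot)^\dagger$ for the pseudo-inverse, $\bA_D$ for the columns
indexed by a set $D$, and $[x]_+=\max\{x,0\}$. The relation
$\mathbf{P}\preceq\mathbf{Q}$ means that $\mathbf{Q}-\mathbf{P}$ is positive
semidefinite. The spark of $\bA$ is the size of its smallest linearly dependent
set of columns. The letters $C$, $c$ and $c_0$ denote positive absolute constants.

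\section{Joint Sparse Recovery Problem}\label{sec:problem}

The dictionary $\bA=[\ba_1,\ldots,\ba_n]\in\mathbb{C}^{m\times n}$ is known, with
$n\geq2$ and $0<\|\ba_g\|_2\leq1$. The support $S$ is an arbitrary fixed set of
$K\geq1$ indices. The columns of $\bY$ are independent copies of
\begin{equation}\label{eq:model}
\by=\sum_{g\in S}x_g\ba_g+\mathbf{e},\qquad
\mathbf{e}\sim\mathcal{CN}(\mathbf{0},\sigma^2\bI),\quad\sigma\geq0.
\end{equation}
The gains $x_g$ are independent of one another and of the noise, and
\begin{equation}\label{eq:gains}
\E x_g=0,\qquad \E|x_g|^2=p_g,\qquad \E\exp\bigl(|x_g|^2/(4p_g)\bigr)\leq2.
\end{equation}
This covers Gaussian (Swerling II) gains, random signs, and the random phases
used in \cite{MBMP}. The receiver knows $\sigma^2$ and bounds
$0<p_{\min}\leq p_g\leq p_{\max}$. We call $p_{\max}/p_{\min}$ the dynamic range.
The individual powers and the number $K$ need not be known.

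The benchmark in \cite{MBMP} is the exhaustive search
\begin{equation}\label{eq:dml}
\min_{|D|\leq K}\bigl\|(\bI-\bA_D\bA_D^\dagger)\bY\bigr\|_F .
\end{equation}
We aim to find $S$ in polynomial time. The covariance of the signal is
\[
\bS=\sum_{g\in S}p_g\ba_g\ba_g^H ,
\]
and its range is the signal subspace. When $l\ll K$, the sample covariance has
rank far below $K$ and misses most of this subspace. A small batch of snapshots
does, however, estimate $\bw^H\bS\bw$ for any polynomial number of vectors $\bw$
chosen before the batch is seen. The task is to find $S$ with few rounds of such
estimates.

\section{Soft Refinement Pursuit}\label{sec:srp}

\subsection{Soft dictionary refinement}

Order recursive pursuits project the selected atoms out of the dictionary and
renormalize the others. We replace the projector by $\bH^{-1}$, where
$\bH\succeq\bI$, so that an atom can be suppressed partially and released later.

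\begin{definition}
For $\bH\succeq\bI$, the residual norm and the score of atom $g$ are
\begin{equation}\label{eq:score}
q_g(\bH)=\ba_g^H\bH^{-1}\ba_g,\qquad
r_g(\bH)=\frac{\ba_g^H\bH^{-1}\bS\bH^{-1}\ba_g}{q_g(\bH)} .
\end{equation}
The residual power and the effective dimension of $\bH$ are
\[
F(\bH)=\tr(\bH^{-1}\bS),\qquad d(\bH)=\tr(\bI-\bH^{-1}).
\]
\end{definition}

If $\bH=\bI+t\bA_D\bA_D^H$ and $t\to\infty$, then $\bH^{-1}$ tends to the projector
in \eqref{eq:dml}, and $d(\bH)$ tends to the rank of $\bA_D$. From a batch
$\bY_0$ of $B$ snapshots, we estimate the score by
\begin{equation}\label{eq:estimate}
\hat r_g(\bH)=\frac{\bigl[B^{-1}\|\bY_0^H\bH^{-1}\ba_g\|_2^2
-\sigma^2\|\bH^{-1}\ba_g\|_2^2\bigr]_+}{q_g(\bH)} .
\end{equation}

The algorithm changes $\bH$ in two ways, both governed by a small parameter
$\eta$. A \emph{step} on a non-empty set $Q$ suppresses all atoms of $Q$ slightly,
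and a \emph{release} moves $\bH$ back toward the identity:
\begin{equation}\label{eq:moves}
\operatorname{step}_Q(\bH)=\bH+\frac{\eta}{|Q|}\sum_{g\in Q}
\frac{\ba_g\ba_g^H}{q_g(\bH)},\qquad
\operatorname{release}(\bH)=\frac{\bH+\eta\bI}{1+\eta}.
\end{equation}

\subsection{SRP}

The parameters are a margin $\eps\in(0,1]$, a failure probability
$\delta\in(0,1)$, and a target level $\lambda\in(0,p_{\max})$. Set
\begin{gather*}
\eta=\frac{\eps}{20},\qquad
J_0=\Bigl\lceil\log_2\frac{p_{\max}}{\lambda}\Bigr\rceil,\qquad
J=\Bigl\lceil\frac{3(J_0+1)}{\eta^2}\Bigr\rceil,\\
R=\Bigl\lceil\frac{\ln n}{\ln(1+\eta)}\Bigr\rceil,\qquad
I_{\max}=\Bigl\lceil\frac{3n}{\eta}\Bigr\rceil,\qquad
\tau=\frac{\eta}{1+\sigma^2/\lambda}.
\end{gather*}
The snapshots are divided into batches of size
\begin{equation}\label{eq:batch}
B=\Bigl\lceil\frac{1}{c_0\tau^2}\ln\frac{2N_{\rm est}}{\delta}\Bigr\rceil,
\qquad N_{\rm est}=n(I_{\max}+1)(J_0+J)R+n,
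\end{equation}
where $c_0$ is the constant of Lemma \ref{lem:conc} in the Appendix.

\begin{algorithm}
\caption{Soft refinement pursuit}\label{alg:srp}
\begin{tabbing}
\hspace{2em}\=\hspace{2em}\=\hspace{2em}\=\hspace{2em}\=\kill
\textbf{Input}: $\bY$, $\bA$, $\sigma^2$, $p_{\min}$, $p_{\max}$, $\eps$, $\delta$, $\lambda$\\
\textbf{Output}: A matrix $\bH_*$ and a support $\hat S$\\
1:\> Set $\bH_0=\bI$ and $\theta_0=p_{\max}$\\
2:\> \textbf{for} $t=1,\ldots,J_0+J$ \quad(a \emph{phase})\\
3:\>\> Set $\theta_t=\max\{\lambda,\theta_{t-1}/2\}$,
       $\bH=\operatorname{release}(\bH_{t-1})$, $Q=\{1,\ldots,n\}$\\
4:\>\> \textbf{while} $Q\neq\emptyset$ \quad(a \emph{round})\\
5:\>\>\> Take an unused batch, and use it for all scores in this round\\
6:\>\>\> \textbf{while} $|Q|^{-1}\sum_{g\in Q}\hat r_g(\bH)>\theta_t$:
         set $\bH=\operatorname{step}_Q(\bH)$\\
\>\>\>\> (abort if the round reaches $I_{\max}$ steps)\\
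7:\>\>\> Set $Q=\{g\in Q:\hat r_g(\bH)>(1+\eta)\theta_t\}$\\
8:\>\> Set $\bH_t=\bH$\\
9:\> Let $\bH_*$ minimize $d(\bH_t)$ over $J_0\leq t\leq J_0+J$\\
10:\> Set $T=\{g:q_g(\bH_*)\leq2\lambda/p_{\min}\}$
      (return $\hat S=\emptyset$ if $\bA_T$ has dependent columns)\\
11:\> Take an unused batch $\bY_0$. For $g\in T$, let $\bw_g^H$ be the corresponding
      row of $\bA_T^\dagger$,\\
\>\> and set $\hat p_g=B^{-1}\|\bY_0^H\bw_g\|_2^2-\sigma^2\|\bw_g\|_2^2$\\
12:\> Return $\hat S=\{g\in T:\hat p_g>p_{\min}/2\}$
\end{tabbing}
\end{algorithm}

Line 6 of Algorithm \ref{alg:srp} is where snapshots are saved. Once $\bH$ and $Q$
are fixed at the start of a round, the entire path of successive steps is
determined without reference to the new batch. The batch only selects a stopping
point on this path, so one batch can serve for a number of steps proportional to
$K$. The releases wear down the directions that carry no signal, while the steps
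restore those that do.

\subsection{Computational Complexity}

When line 6 ends, the estimated scores are non-negative and their average over $Q$
is at most $\theta_t$. Fewer than $|Q|/(1+\eta)$ atoms therefore survive line 7,
and a phase has at most $R$ rounds. Thus SRP uses at most $B((J_0+J)R+1)$
snapshots. This number is at most
\begin{equation}\label{eq:snapshots}
l(\lambda)=\frac{C}{\eps^5}\Bigl(1+\frac{\sigma^2}{\lambda}\Bigr)^2
\Lambda\,\ln n\,\ln\frac{n\Lambda}{\eps\delta},
\qquad \Lambda=1+\ln\frac{p_{\max}}{\lambda},
\end{equation}
which involves neither $K$ nor $m$. One step, together with all its scores, costs
$O(m^3+m^2n+Bmn)$ arithmetic operations, and a round has at most $I_{\max}$ steps.
The total is polynomial in $m$, $n$ and $l(\lambda)$. Throughout the paper, running
time is counted in arithmetic operations and comparisons.

\section{Recovery guarantees for SRP}\label{sec:guarantees}

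In this section $\bA$ and $S$ are deterministic, and probabilities refer to the
gains and the noise. Theorem \ref{th:subspace} concerns the signal subspace and
holds for every dictionary. Theorems \ref{th:noisy} and \ref{th:volume} deduce
support recovery under two quantitative forms of the spark condition. Theorem
\ref{th:converse} is the converse.

\subsection{Signal subspace}

\begin{theorem}[Any dictionary]\label{th:subspace}
Assume \eqref{eq:model}--\eqref{eq:gains}, and let $l\geq l(\lambda)$. With
probability at least $1-\delta$, SRP does not abort, and
\begin{equation}\label{eq:main}
d(\bH_*)\leq\Bigl(1+\frac\eps2\Bigr)K,\qquad
p_g\,q_g(\bH_*)\leq2\lambda\quad\text{for all }g\in S.
\end{equation}
On this event, the span $V$ of the eigenvectors of $\bH_*$ with eigenvalue at
least $5/\eps$ satisfies
\begin{equation}\label{eq:hard}
\dim V\leq\Bigl(1-\frac{\eps}{16}\Bigr)(1+\eps)K,\qquad
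p_g\dist(\ba_g,V)^2\leq\frac{10\lambda}{\eps}\quad\text{for all }g\in S.
\end{equation}
\end{theorem}

\begin{proof} See Appendix A. \end{proof}

As long as $\lambda\geq\sigma^2$, the number of snapshots depends on the accuracy
only through its logarithm. This is what allows SRP to handle ill-conditioned
dictionaries.

\subsection{Support recovery}

Let $K'=\lceil(1+\eps)K\rceil$, and assume $K'\leq n$. An \emph{extension} of $S$
is a set $D\supseteq S$ of $K'$ indices.

\begin{theorem}[Noisy data]\label{th:noisy}
Assume \eqref{eq:model}--\eqref{eq:gains}, and suppose that $s>0$ satisfies
\begin{equation}\label{eq:singular}
\bA_D^H\bA_D\succeq s^2\bI\quad\text{for every extension $D$ of $S$.}
\end{equation}
Let $\lambda=\eps p_{\min}s^2/10$ and $l\geq l(\lambda)$. Then SRP returns
$\hat S=S$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof} See Appendix B. \end{proof}

For example, let $\eps$ be fixed, let $1/s$ and the dynamic range be polynomial in
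$n$, and let $\sigma^2=O(p_{\min}s^2)$. Then $O(\log^3n)$ snapshots give success
probability $1-1/n$. The coherence of the dictionary may be as large as
$1-n^{-O(1)}$. The condition on the noise says that least squares on a known
extension estimates each gain with an error at most of the order of the weakest
gain.

Without noise, the smallest singular value may be replaced by the geometric mean
of the singular values.

\begin{theorem}[Noiseless data]\label{th:volume}
Assume \eqref{eq:model}--\eqref{eq:gains} with $\sigma=0$, and suppose that
$v\in(0,1]$ satisfies
\begin{equation}\label{eq:volume}
\det(\bA_D^H\bA_D)\geq v^{K'}\quad\text{for every extension $D$ of $S$.}
\end{equation}
Let $\lambda=\eps p_{\min}(v/3)^{16/\eps}/10$, so that
$\Lambda=O\bigl(\eps^{-1}\ln(3/v)+\ln(p_{\max}/p_{\min})\bigr)$, and let
$l\geq l(\lambda)$. Then SRP returns $\hat S=S$ with probability at least
$1-\delta$.
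\end{theorem}

\begin{proof} See Appendix C. \end{proof}

Condition \eqref{eq:volume} can hold with an inverse polynomial $v$ even when some
singular values are exponentially small. For integer matrices, it follows from
linear independence.

\begin{corollary}[The spark suffices]\label{cor:integer}
Let the entries of $\bA$ have integer real and imaginary parts and modulus at most
$G$, let $m\leq n$, and let every $K'$ columns be linearly independent. Fix $\eps$,
and suppose that $G$ and the dynamic range are polynomial in $n$. Then, for every
support of size $K$ and gains obeying \eqref{eq:gains}, the signal $\bX$ is
recovered in polynomial time from $O(\log^3n)$ noiseless snapshots, with
probability at least $1-1/n$.
\end{corollary}

\begin{proof}
Every Gram determinant of $K'$ columns is a positive integer. Divide $\bA$ by
$G\sqrt m$ and multiply the gains by the same factor. The atoms then have norm at
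most one, and \eqref{eq:volume} holds with $v=1/(mG^2)$. Theorem \ref{th:volume}
gives $S$, and the non-zero rows of $\bX$ are $\bA_S^\dagger\bY$.
\end{proof}

\subsection{Necessity of the margin}

MUSIC works with $K'=K+1$, so one may ask whether Theorem \ref{th:noisy} holds with
such a small margin and polylogarithmically many snapshots. It does not, even with
unlimited computation.

\begin{theorem}[Converse]\label{th:converse}
Let $K\geq4$ and $1\leq\Delta\leq K$ be integers, and let $\eps=\Delta/K$. There are
a dictionary with $n=2K$ unit-norm atoms and $2^K$ supports of size $K$, each
satisfying \eqref{eq:singular} with $s^2=1/(10K)$, with the following property. For
$\mathcal{CN}(0,1)$ gains and $\sigma^2=1/(100K^2)$, any estimator that recovers
each of these supports with probability at least $1/2$ needs
\[
l\geq\frac{c}{\eps\ln^2K}.
\]
\end{theorem}

\begin{proof} See Appendix D. \end{proof}

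In this example $\sigma^2$ does not exceed the level $\lambda$ of Theorem
\ref{th:noisy}. Up to logarithmic factors, the number of snapshots required under
\eqref{eq:singular}, in the regime of polynomial conditioning and $\sigma^2\leq\lambda$,
therefore lies between $\eps^{-1}$ and $\eps^{-5}$. At $\Delta=1$, nearly $K$
snapshots are necessary.

\subsection{Discussion}

The proof of Theorem \ref{th:subspace} uses the sparsity only to bound the residual
power, which gives two extensions of that theorem. First, $K$ may be replaced by
$\sum_{g\in S}\min\{1,p_g/\lambda\}$, because $q_g\leq1$. A scene with many weak
scatterers is thus charged only for their total power. Second, the gains may be
jointly Gaussian with a covariance $\mathbf{P}$ such that
$\operatorname{diag}(p_g)\preceq\mathbf{P}\preceq\chi\operatorname{diag}(p_g)$.
Then $\bS\succeq p_g\ba_g\ba_g^H$ and $F\leq\chi\sum_gp_gq_g$, and the theorem holds
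with $K$ and $I_{\max}$ multiplied by $\chi$.

The guarantees do not cover adversarial gains or fully coherent sources. They hold
for each support with high probability, and not for all supports on a single draw
of the gains. The constants have not been optimized, and the bound
\eqref{eq:snapshots} falls below $K$ only for large problems.

\section{Application to MIMO radar}\label{sec:mimo}

Consider $M$ transmitters, $N$ receivers and a grid $\phi_1,\ldots,\phi_n$. As in
\cite{Spatial,MBMP}, an atom is the Kronecker product of a transmit steering vector
$\mathbf{c}(\phi_g)$ and a receive steering vector $\mathbf{b}(\phi_g)$, both with
entries of modulus one. We allow any element positions and any grid. We assume that
the response of each element in each direction deviates slightly from its nominal
value, and that the deviations are known from calibration:
\begin{equation}\label{eq:mimo}
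\tilde\ba_g=\bigl(\mathbf{c}(\phi_g)+\gamma\mathbf{u}_g\bigr)\otimes
\bigl(\mathbf{b}(\phi_g)+\gamma\mathbf{v}_g\bigr),\qquad 0<\gamma\leq1 .
\end{equation}
All entries of the vectors $\mathbf{u}_g$ and $\mathbf{v}_g$ are independent
$\mathcal{CN}(0,1)$ variables. This is the perturbation model used in the smoothed
analysis of tensor products \cite{Bhaskara}. The target gains have modulus one and
independent uniform phases.

\begin{corollary}\label{cor:mimo}
Let $MN\geq K'$ and $n\geq K'$. With probability at least $1-\delta$, the dictionary
\eqref{eq:mimo} has the following property. For every set of $K$ target locations,
SRP, applied to the dictionary divided by its largest column norm, finds the
locations with probability at least $1-\delta$ from
\[
O\Bigl(\eps^{-6}\ln^3\frac{nMN}{\eps\gamma\delta}\Bigr)
\]
noiseless pulses.
\end{corollary}

\begin{proof} See Appendix E. \end{proof}

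If $MN\leq K$, then almost surely any $K$ atoms span the measurement space, and the
criterion \eqref{eq:dml} carries no information. With $M=N=\lceil\sqrt{K'}\rceil$,
the number of elements is therefore within a factor $\sqrt{1+\eps}$, up to rounding,
of the number that exhaustive search needs. We do not claim this result for ideal
arrays ($\gamma=0$). For those, Theorems \ref{th:noisy} and \ref{th:volume} apply
with whatever values of $s$ and $v$ the geometry provides.

\section{Conclusions}\label{sec:conclusions}

For independent sub-Gaussian gains, polylogarithmically many snapshots make joint
sparse recovery tractable without incoherence. The requirements are a margin of
$\eps K$ atoms, polynomial bounds on the conditioning and the dynamic range, and a
noise level commensurate with the conditioning. In the noiseless case, integer
dictionaries with polynomially bounded entries need only a spark condition. Two
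questions remain open: the best dependence on $\eps$ attainable in polynomial time,
and whether $O(\log n)$ snapshots suffice for fixed $\eps$.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:subspace}}

We begin with the deterministic properties of the score and of the two moves.

\begin{lemma}\label{lem:moves}
Let $\bH\succeq\bI$, $\bH^+=\operatorname{step}_Q(\bH)$ and
$\bH^-=\operatorname{release}(\bH)$.
\begin{enumerate}
\item[(a)] For $g\in S$, we have $r_g(\bH)\geq p_gq_g(\bH)$.
\item[(b)] We have $\bH^+\succeq\bH$, so that $q_g(\bH^+)\leq q_g(\bH)$ for all $g$.
Moreover,
\[
\ln\det\bH^+-\ln\det\bH\leq\eta,\qquad
F(\bH)-F(\bH^+)\geq\frac{\eta}{1+\eta}\cdot\frac1{|Q|}\sum_{g\in Q}r_g(\bH).
\]
\item[(c)] We have $\bH^-\succeq\bI$, and
\[
\ln\det\bH^--\ln\det\bH\leq-\frac{\eta}{1+\eta}\,d(\bH),\qquad
F(\bH^-)\leq(1+\eta)F(\bH).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), insert $\bS\succeq p_g\ba_g\ba_g^H$ into \eqref{eq:score}.

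For (b), define the unit vectors $\bar\ba_g=\bH^{-1/2}\ba_g/\sqrt{q_g(\bH)}$ and the
matrices
\[
\bW=\frac1{|Q|}\sum_{g\in Q}\bar\ba_g\bar\ba_g^H,\qquad
\mathbf{M}=\bH^{-1/2}\bS\bH^{-1/2}.
\]
Then $\bH^+=\bH^{1/2}(\bI+\eta\bW)\bH^{1/2}$, $\tr\bW=1$ and
$\mathbf{0}\preceq\bW\preceq\bI$. The log-determinant increases by
$\ln\det(\bI+\eta\bW)\leq\eta$. Since
$\bI-(\bI+\eta\bW)^{-1}\succeq\eta\bW/(1+\eta)$,
\[
F(\bH)-F(\bH^+)=\tr\bigl(\mathbf{M}[\bI-(\bI+\eta\bW)^{-1}]\bigr)
\geq\frac{\eta}{1+\eta}\tr(\mathbf{M}\bW).
\]
The claim follows because $\bar\ba_g^H\mathbf{M}\bar\ba_g=r_g(\bH)$.

For (c), note that $\bH^-$ is a convex combination of $\bH$ and $\bI$, and that
\[
\bH^-=\bH^{1/2}\Bigl(\bI-\frac{\eta}{1+\eta}(\bI-\bH^{-1})\Bigr)\bH^{1/2}.
\]
Applying $\ln(1-x)\leq-x$ to the eigenvalues gives the bound on the determinant.
The bound on $F$ follows from $\bH^-\succeq\bH/(1+\eta)$.
\end{proof}

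\begin{lemma}\label{lem:conc}
Let $\bw$ be a fixed vector, let $\bY_0$ be a batch of $B$ snapshots, and put
$\nu=\bw^H\bS\bw+\sigma^2\|\bw\|_2^2$. For $0<\tau\leq1$,
\begin{equation}\label{eq:conc}
\bigl|B^{-1}\|\bY_0^H\bw\|_2^2-\nu\bigr|\leq\tau\nu
\end{equation}
with probability at least $1-2\exp(-c_0B\tau^2)$.
\end{lemma}

\begin{proof}
The variable $z=\bw^H\by$ has $\E|z|^2=\nu$, and we may assume $\nu>0$. By
\eqref{eq:gains}, its real and imaginary parts are sums of independent centered
variables whose squared sub-Gaussian norms add up to at most $C\nu$. Both parts are
therefore sub-Gaussian with norm $O(\sqrt\nu)$, and $|z|^2-\nu$ is sub-exponential
with norm $O(\nu)$. The claim is Bernstein's inequality for the average of $B$
independent copies \cite[Secs.~2.6--2.8]{Vershynin}.
\end{proof}

\emph{Step 1: accuracy of the scores.} Condition on all batches used before a given
round. This fixes $Q$ and the $I_{\max}+1$ matrices obtained from the current $\bH$
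by $0,1,\ldots,I_{\max}$ steps on $Q$. The batch of the round is independent of
them. Apply Lemma \ref{lem:conc} to $\bw=\bH^{-1}\ba_g$ for each of these matrices
and each $g$. Apply it in the same way to the vectors $\bw_g$ of line 11. There are
at most $N_{\rm est}$ applications in all. By \eqref{eq:batch}, the bound
\eqref{eq:conc} holds in every one of them with probability at least $1-\delta$. We
work on this event from now on.

Since $\bH\succeq\bI$, we have $\|\bH^{-1}\ba_g\|_2^2\leq q_g(\bH)$. Also
$\tau\leq\eta$ and $\tau\sigma^2\leq\eta\lambda$. The positive part in
\eqref{eq:estimate} cannot increase the error, so every score evaluated by SRP
satisfies
\begin{equation}\label{eq:accuracy}
|\hat r_g-r_g|\leq\tau(r_g+\sigma^2)\leq\eta(r_g+\lambda).
\end{equation}
Put
\[
\alpha=\frac{1+2\eta}{1-\eta},\qquad\beta=\frac{1-\eta}{(1+\eta)^2}.
\]
For $\eta\leq1/20$,
\begin{equation}\label{eq:constants}
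\alpha\leq2,\qquad 2(1+\eta)\frac\alpha\beta<3,\qquad
(1+\eta)\Bigl(\frac\alpha\beta+\eta\Bigr)\leq1+10\eta .
\end{equation}
Indeed, $\alpha/\beta<1.35$ at $\eta=1/20$. The first two bounds follow by
monotonicity. The left side of the third is convex in $\eta$, equals $1$ at
$\eta=0$, and is less than $1.5$ at $\eta=1/20$.

Since $\theta_t\geq\lambda$, the estimate \eqref{eq:accuracy} has two consequences in
phase $t$. If a step is taken, the average of $r_g$ over $Q$ is at least
$(1-\eta)\theta_t/(1+\eta)$. By Lemma \ref{lem:moves}(b), the step then lowers $F$ by
at least $\beta\eta\theta_t$. If an atom is removed in line 7, then
$(1-\eta)r_g\leq(1+\eta)\theta_t+\eta\lambda$, so $r_g\leq\alpha\theta_t$ at that
moment.

\emph{Step 2: every phase suppresses all active atoms.} Write $F_t=F(\bH_t)$. We show
by induction that phase $t$ ends without aborting, and that
\begin{equation}\label{eq:invariant}
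p_gq_g(\bH_t)\leq\alpha\theta_t\quad(g\in S),\qquad\text{and hence}\quad
F_t\leq\alpha K\theta_t .
\end{equation}
For $t=0$, this follows from $\|\ba_g\|_2\leq1$. Assume it for $t-1$. After the
release, the residual power is at most
$(1+\eta)F_{t-1}\leq2(1+\eta)\alpha K\theta_t$. It stays non-negative, and each step
lowers it by at least $\beta\eta\theta_t$. By \eqref{eq:constants}, the number $k_t$
of steps in phase $t$ satisfies
\begin{equation}\label{eq:steps1}
\eta k_t<3K.
\end{equation}
In particular $k_t<I_{\max}$, and the phase does not abort. Keeping the final value
of $F$ in this argument also gives
\begin{equation}\label{eq:steps2}
\eta k_t\leq\frac{(1+\eta)F_{t-1}-F_t}{\beta\theta_t}.
\end{equation}
The phase ends with $Q=\emptyset$, so each $g\in S$ is removed at some point. At that
point, Lemma \ref{lem:moves}(a) gives $p_gq_g\leq r_g\leq\alpha\theta_t$. Only steps
occur in the rest of the phase, and they do not increase $q_g$. This proves
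\eqref{eq:invariant}.

For $t\geq J_0$ we have $\theta_t=\lambda$, and the second inequality in
\eqref{eq:main} follows.

\emph{Step 3: some phase has small effective dimension.} Let $L_t=\ln\det\bH_t$, so
that $L_0=0$ and $L_t\geq0$. By Lemma \ref{lem:moves}(b) and (c),
\begin{equation}\label{eq:balance}
L_t-L_{t-1}\leq-\frac{\eta}{1+\eta}\,d(\bH_{t-1})+\eta k_t .
\end{equation}
With \eqref{eq:steps1}, this gives $L_{J_0}\leq3KJ_0$. Now sum \eqref{eq:balance}
over $t=J_0+1,\ldots,J_0+J$, and use \eqref{eq:steps2} and \eqref{eq:invariant} with
$\theta_{t-1}=\theta_t=\lambda$. The differences $F_{t-1}-F_t$ telescope, and
\[
\frac{\eta}{1+\eta}\sum_{t=J_0}^{J_0+J-1}d(\bH_t)
\leq L_{J_0}+\frac{1}{\beta\lambda}\Bigl(F_{J_0}+\eta\sum_{t=J_0}^{J_0+J-1}F_t\Bigr)
\leq3KJ_0+\frac\alpha\beta K(1+\eta J).
\]
The choice of $J$ ensures that $3J_0+\alpha/\beta\leq\eta^2J$. A minimum does not
exceed an average, so
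\[
d(\bH_*)\leq(1+\eta)\Bigl(\frac\alpha\beta+\eta\Bigr)K\leq(1+10\eta)K
=\Bigl(1+\frac\eps2\Bigr)K .
\]

\emph{Step 4: the subspace.} Each eigenvalue of $\bH_*$ that is at least $5/\eps$
contributes at least $1-\eps/5$ to $d(\bH_*)$. For $0<\eps\leq1$,
\begin{equation}\label{eq:eps}
(1+\eps)\Bigl(1-\frac\eps5\Bigr)\geq1+\frac{3\eps}5,\qquad
\Bigl(1+\frac{3\eps}5\Bigr)\Bigl(1-\frac\eps{16}\Bigr)\geq1+\frac\eps2 .
\end{equation}
These inequalities give the bound on $\dim V$. On $V^\perp$, the eigenvalues of
$\bH_*^{-1}$ exceed $\eps/5$. Hence
\begin{equation}\label{eq:dist}
\dist(\ba_g,V)^2\leq\frac5\eps\,q_g(\bH_*)\quad\text{for every }g,
\end{equation}
which completes the proof of \eqref{eq:hard}. \qed

\subsection{Proof of Theorem \ref{th:noisy}}

We remain on the event of Step 1. By \eqref{eq:main}, $S\subseteq T$. Every $g\in T$
has $q_g(\bH_*)\leq\eps s^2/5$.

Suppose that $|T|\geq K'$, and choose an extension $D\subseteq T$ of $S$. By
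\eqref{eq:singular}, the projector $\mathbf{P}_D=\bA_D\bA_D^\dagger$ has rank $K'$ and
satisfies $\mathbf{P}_D\preceq s^{-2}\bA_D\bA_D^H$. Thus
\[
d(\bH_*)\geq\tr\bigl(\mathbf{P}_D(\bI-\bH_*^{-1})\bigr)
\geq K'-\frac1{s^2}\sum_{g\in D}q_g(\bH_*)\geq\Bigl(1-\frac\eps5\Bigr)K'.
\]
By \eqref{eq:eps}, this contradicts \eqref{eq:main}. Therefore $|T|<K'$, the set $T$ is
contained in an extension of $S$, and $\bA_T^H\bA_T\succeq s^2\bI$.

Put $p_g=0$ for $g\in T\setminus S$. Since $\bA_T^\dagger\bA_T=\bI$, the vectors of
line 11 satisfy $\bw_g^H\bS\bw_g=p_g$ and $\|\bw_g\|_2^2\leq s^{-2}$. By
\eqref{eq:conc},
\[
|\hat p_g-p_g|\leq\tau\Bigl(p_g+\frac{\sigma^2}{s^2}\Bigr)
\leq\eta\Bigl(p_g+\frac{\lambda}{s^2}\Bigr)\leq\frac{p_g}{20}+\frac{p_{\min}}{200}.
\]
Hence $\hat p_g>p_{\min}/2$ exactly when $g\in S$. \qed

\subsection{Proof of Theorem \ref{th:volume}}

Let $\omega=(v/3)^{16/\eps}<1$. On the event of Step 1, we again have
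$S\subseteq T$. By \eqref{eq:dist}, $\dist(\ba_g,V)^2\leq\omega$ for all $g\in T$.

Suppose that $T$ contains an extension $D$ of $S$. The range of $\bA_D$ has dimension
$K'$. By \eqref{eq:hard}, it meets $V^\perp$ in a subspace of dimension
$k\geq\eps K'/16$. Write $\bA_D=\mathbf{U}\mathbf{G}$, where $\mathbf{G}$ is square and
$\mathbf{U}$ is an orthonormal basis of the range whose first $k$ columns lie in
$V^\perp$. The first $k$ rows of $\mathbf{G}$ have total squared norm at most
$K'\omega$, and $\|\mathbf{G}\|_F^2\leq K'$.

Multiply these $k$ rows by $\omega^{-1/2}$. The resulting matrix has squared Frobenius
norm at most $2K'$. By the inequality of arithmetic and geometric means, applied to
its squared singular values, the squared modulus of its determinant is at most
$2^{K'}$. Consequently
\[
\det(\bA_D^H\bA_D)=|\det\mathbf{G}|^2\leq2^{K'}\omega^k\leq(2v/3)^{K'},
\]
contrary to \eqref{eq:volume}.

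It follows that $T$ is contained in an extension of $S$, so its atoms are independent.
Since $\sigma=0$, the bound \eqref{eq:conc} gives $|\hat p_g-p_g|\leq\eta p_g$ for
$g\in S$, while $\hat p_g=0$ for $g\in T\setminus S$. Hence $\hat S=S$. \qed

\subsection{Proof of Theorem \ref{th:converse}}

There are unit vectors $\bh_1,\ldots,\bh_K\in\mathbb{C}^r$, with
$r\leq C\Delta\ln K$, such that the Gram matrix of any $\Delta$ of them is at least
$\bI/2$. A matrix of independent entries $\pm r^{-1/2}$ has this property with positive
probability \cite[Ch.~9]{FoucartRauhut}. With $\mathbf{f}_i$ denoting the standard
basis of $\mathbb{C}^K$, define
\[
\ba_i^\pm=\frac1{\sqrt2}\begin{bmatrix}\mathbf{f}_i\\ \pm\bh_i\end{bmatrix},
\qquad i=1,\ldots,K.
\]
The supports are the $2^K$ sets that contain one atom from each pair.

An extension $D$ contains both atoms of the pairs in some set $\mathcal I$ of size
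$\Delta$. Let $\mathbf{z}$ have entries $z_i^\pm$, set to zero outside $D$. Put
$\xi_i=z_i^++z_i^-$, $\zeta_i=z_i^+-z_i^-$ and $\bw=\sum_i\zeta_i\bh_i$. Then
$2\|\bA\mathbf{z}\|_2^2=\|\boldsymbol\xi\|_2^2+\|\bw\|_2^2$. Outside $\mathcal I$ we have
$|\zeta_i|=|\xi_i|$, so
\[
\|\boldsymbol\zeta_{\mathcal I}\|_2
\leq\sqrt2\,\Bigl\|\sum_{i\in\mathcal I}\zeta_i\bh_i\Bigr\|_2
\leq\sqrt2\bigl(\|\bw\|_2+\sqrt K\,\|\boldsymbol\xi\|_2\bigr).
\]
Therefore
\[
\|\mathbf{z}\|_2^2\leq\|\boldsymbol\xi\|_2^2+\|\boldsymbol\zeta_{\mathcal I}\|_2^2
\leq5K\bigl(\|\boldsymbol\xi\|_2^2+\|\bw\|_2^2\bigr)=10K\|\bA\mathbf{z}\|_2^2,
\]
which is \eqref{eq:singular}.

Draw $S$ uniformly from the family. The first $K$ rows $\bY_1$ of $\bY$ are independent
of $S$. The remaining rows $\bY_2$ have $rl$ entries, each of variance at most
$K+\sigma^2$. Their noise $\mathbf{E}_2$ is independent of $S$, the gains and $\bY_1$.
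Writing $h$ for differential entropy, we obtain
\[
I(S;\bY)=I(S;\bY_2\mid\bY_1)\leq h(\bY_2)-h(\mathbf{E}_2)\leq rl\ln(1+K/\sigma^2).
\]
By Fano's inequality, an error probability of at most $1/2$ requires
$I(S;\bY)\geq(K/2-1)\ln2\geq(K/4)\ln2$. Substituting the bound on $r$ and the value of
$\sigma^2$ gives $l\geq cK/(\Delta\ln^2K)$. \qed

\subsection{Proof of Corollary \ref{cor:mimo}}

A circular complex Gaussian variable $Z$ with any mean and variance $\rho^2$ has density
at most $1/(\pi\rho^2)$. Hence $\Pr(|Z|\leq t)\leq t^2/\rho^2$, and
$\E|Z|^{-1}\leq2/\rho$.

Fix a set $D$ of $K'$ indices, and reveal its atoms one at a time. Before each atom
$\tilde\ba_g=\mathbf{c}\otimes\mathbf{b}$ is revealed, fewer than $MN$ atoms are known,
so we can choose a unit vector $\bw$ orthogonal to them. The distance of $\tilde\ba_g$
from their span is at least $|\bw^H\tilde\ba_g|=|\mathbf{c}^T\bW\mathbf{b}|$, where $\bW$
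is an $M\times N$ matrix of unit Frobenius norm.

Given $\mathbf{b}$, the variable $\mathbf{c}^T\bW\mathbf{b}$ is Gaussian with variance
$\gamma^2\|\bW\mathbf{b}\|_2^2$. Some row of $\bW$ has norm at least $M^{-1/2}$, so some
entry of $\bW\mathbf{b}$ is Gaussian with variance at least $\gamma^2/M$. The conditional
expectation of the inverse distance is thus at most $4\sqrt M/\gamma^2$. The Gram
determinant is the product of the squared distances, and hence
\[
\E\det(\tilde\bA_D^H\tilde\bA_D)^{-1/2}\leq\bigl(4\sqrt M/\gamma^2\bigr)^{K'}.
\]
Apply Markov's inequality to the sum over the at most $n^{K'}$ sets $D$. With probability
at least $1-\delta/2$, all of them satisfy
\[
\det(\tilde\bA_D^H\tilde\bA_D)\geq\Bigl(\frac{\delta\gamma^2}{8n\sqrt M}\Bigr)^{2K'}.
\]
Moreover $\E\|\tilde\ba_g\|_2^2\leq4MN$, so with probability at least $1-\delta/2$ all
squared column norms are at most $8nMN/\delta$. On both events, the rescaled dictionary
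satisfies \eqref{eq:volume} for every support, with
\[
v=\frac{\delta^3\gamma^4}{512\,n^3M^2N}.
\]
The rescaled gains have equal and known powers. Theorem \ref{th:volume} and
\eqref{eq:snapshots} give the stated number of pulses. \qed

\end{document}
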